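\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\rm(\theenumi)}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}

\title{A Direct Proof of the Sequential Extremal Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalized separation theorem of Cuong and Kruger for sequentially approximately $\alpha$-stationary collections of sets, and hence of the sequential extremal principle. Arbitrary compatible product norms are allowed. The Ekeland variational principle is applied once, and no subdifferential sum rule is used. In Banach spaces, the Clarke normal comes from separating two convex sets. In Asplund spaces, the Fr\'echet normal is constructed from the differentiability of convex functions, without separable reduction, renorming or a smooth variational principle. The argument gives the constant $\alpha$ itself in place of an arbitrary $\beta>\alpha$.
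\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 49K40; 90C46

\section{Introduction}

The \emph{extremal principle} \cite{KruMor80,MorSha96,Mor06} is the nonconvex counterpart of the separation theorem. Its extended form \cite{Kru03} characterizes \emph{approximate stationarity} of a collection of sets at a common point. Cuong and Kruger \cite{CK} replaced this point by a sequence, which brings unbounded sets with no common point into the theory. This paper is about the proof of their main theorem.

Throughout, $\Omega_1,\ldots,\Omega_n$ $(n>1)$ are nonempty subsets of a normed space $X$, and $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_n$. As in \cite{CK}, the space $X^n$ carries any norm $\tn{\cdot}$ such that, for some $\kappa_1,\kappa_2>0$,
\begin{equation}\label{C}
\kappa_1\max_{1\le i\le n}\|u_i\|\le\tn{(u_1,\ldots,u_n)}\le\kappa_2\max_{1\le i\le n}\|u_i\|
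\quad\text{for all }u_1,\ldots,u_n\in X.
\end{equation}
We write $(u)_n:=(u,\ldots,u)\in X^n$. The open unit ball is $\B$, and $B_r(x):=x+r\B$.

\begin{definition}[Sequential approximate $\alpha$-stationarity \cite{CK}]\label{D}
Let $\alpha>0$. We call $\{\Omega_1,\ldots,\Omega_n\}$ approximately $\alpha$-stationary at $\{x^k\}\subset X$ if every $\eps>0$ admits an integer $k>\eps^{-1}$, a $\rho\in(0,\eps)$, and points $\hat x'=(x'_1,\ldots,x'_n)\in\widehat\Omega\cap B_\eps((x^k)_n)$ and $\hat a=(a_1,\ldots,a_n)\in\alpha\rho\B_{X^n}$ with
\begin{equation}\label{empty}
\bigcap_{i=1}^n(\Omega_i-x'_i-a_i)\cap(\rho\B)=\emptyset.
\end{equation}
\end{definition}

The next statement is \cite[Theorem~3.2]{CK}, except that the inequality in \eqref{GS} is given there with an arbitrary $\beta>\alpha$ in place of $\alpha$.

\begin{theorem}[Sequential approximate $\alpha$-stationarity: generalized separation]\label{main}
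Let $X$ be Banach, and let $\{\Omega_1,\ldots,\Omega_n\}$ be a collection of closed sets which is approximately $\alpha$-stationary at $\{x^k\}\subset X$.
\begin{enumerate}
\item For any $\eps>0$ and $\tau\in(0,1)$, one can find an integer $k>\eps^{-1}$ and points $\hat x,\hat x'\in\widehat\Omega\cap B_\eps((x^k)_n)$, $\hat a\in\eps\B_{X^n}$, $x_0\in\eps\B_X$ and $\hat x^*=(x_1^*,\ldots,x_n^*)\in N^C_{\widehat\Omega}(\hat x)$ satisfying
\begin{gather}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\alpha,\quad\tn{\hat x^*}=1,\label{GS}\\
\ang{\hat x^*,(x_0)_n+\hat a+\hat x'-\hat x}>\tau\tn{(x_0)_n+\hat a+\hat x'-\hat x}.\label{PD}
\end{gather}
\item If $X$ is Asplund, the same is true with $N^F$ in place of $N^C$.
\end{enumerate}
\end{theorem}

The proof in \cite{CK} has three layers.
\begin{itemize}
\item The theorem is deduced from a separation statement of \cite{CKsep}, which extends the \emph{unified separation theorem} of Zheng \& Ng \cite{ZheNg11}. That statement gives only a functional close to the normal cone. The functional has to be replaced by a normal and rescaled, and the estimates have to be recovered.
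\item The separation statement is obtained from the Ekeland variational principle and three subdifferential sum rules: the convex one, the Clarke one, and the fuzzy Fr\'echet one due to Fabian \cite{Fab89}.
\item The fuzzy sum rule carries the real difficulty of part (ii). Its proof combines separable reduction, Fr\'echet smooth renorming and the Borwein--Preiss variational principle; see \cite{Fab89,Mor06,CutFab16}.
\end{itemize}
The recent refinements by Cuong, Kruger and Thao \cite{CKT} shorten the first layer and rely on the other two.

Our proof uses none of these separation statements or sum rules. The Ekeland principle provides a convex function that attains its minimum over $\widehat\Omega$, and takes smaller values on an explicit convex set $D$. Any unit normal pointing towards all of $D$ from a point near the minimizer satisfies \eqref{GS} and \eqref{PD}, so no correction is needed afterwards. A Clarke normal of this kind is given by the Hahn--Banach theorem. A Fr\'echet normal is obtained by iterating one inequality, which follows from the definition of an Asplund space.

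Several ingredients have earlier sources. Applying the Ekeland principle to a distance between translated sets goes back to \cite{KruMor80}, and adapting the metric to the constants is common in regularity theory \cite{Iof00}. Lemma~\ref{sep} is a geometric form of the Fermat rule, in the spirit of the Bishop--Phelps theorem and the Clarke--Ledyaev inequality \cite{ClaLed94}. Lemma~\ref{step} is a one-sided version of a known argument for $\eps$-Fr\'echet differentiability, based on directions of almost maximal growth; see Fitzpatrick \cite{Fit84}, the Fabian--Preiss lemma discussed in \cite{FLW06}, and Lindenstrauss \& Preiss \cite{LinPre00}. The last paper also passes from approximate to exact derivatives by an iteration. We have not seen the short one-sided iteration of Section~\ref{S3} elsewhere.

Section~\ref{S2} proves Theorem~\ref{main} and its corollaries from a single lemma. Section~\ref{S3} proves the Asplund part of that lemma. Section~\ref{S4} contains a summary.

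\subsubsection*{Preliminaries}

A norm and its dual norm are denoted by the same symbol.

\paragraph*{Normal cones.}
Let $\Omega$ be a subset of a normed space $Z$, and $x\in\Omega$. The \emph{Clarke tangent cone} $T^C_\Omega(x)$ consists of all $h\in Z$ such that, whenever $\Omega\ni x_k\to x$ and $t_k\downarrow0$, there are $h_k\to h$ with $x_k+t_kh_k\in\Omega$. It is a convex cone containing $0$ \cite{Cla83}. The \emph{Clarke} and \emph{Fr\'echet normal cones} are
\begin{gather*}
N^C_\Omega(x):=\{x^*\in Z^*\mid\ang{x^*,h}\le0\text{ for all }h\in T^C_\Omega(x)\},\\
N^F_\Omega(x):=\Big\{x^*\in Z^*\mid\limsup_{\Omega\setminus\{x\}\ni\omega\to x}\frac{\ang{x^*,\omega-x}}{\|\omega-x\|}\le0\Big\}.
\end{gather*}

\paragraph*{Asplund spaces.}
A Banach space is \emph{Asplund} if continuous convex functions on its open convex subsets are densely Fr\'echet differentiable. Like \cite{CK}, we use the standard fact that, under \eqref{C}, $X^n$ is Banach (Asplund) whenever $X$ is; cf.\ \cite{Phe93}.

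\paragraph*{Ekeland variational principle.}
We use the following form of the principle \cite{Eke74}. If $(M,d)$ is a complete metric space, $\varphi:M\to[0,+\infty)$ is continuous and $y_0\in M$, then some $\bar y\in M$ satisfies
\[
\varphi(\bar y)+d(\bar y,y_0)\le\varphi(y_0)\quad\text{and}\quad
\varphi(y)+d(y,\bar y)\ge\varphi(\bar y)\quad\text{for all }y\in M.
\]

\section{Sequential extremal principle}\label{S2}

In this section, we derive Theorem~\ref{main} from the following lemma.

\begin{lemma}[Separation near a minimizer]\label{sep}
Let $\Omega$ be a closed subset of a Banach space $Z$, and let a convex Lipschitz function $g:Z\to\R$ attain its minimum over $\Omega$ at $z\in\Omega$. Let $D\subset Z$ be a nonempty bounded set with $\sup_Dg<g(z)$, and $\delta>0$.
\begin{enumerate}
\item There exist $x\in\Omega\cap B_\delta(z)$ and $x^*\in N^C_\Omega(x)$ such that $\ang{x^*,w-x}>0$ for all $w\in D$.
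\item If $Z$ is Asplund, the same is true with $N^F$ in place of $N^C$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of {\rm(i)}]
Take $x:=z$. The open convex set $C:=\{h\mid g(z+h)<g(z)\}$ contains $D-z$. If some $h\in C$ belonged to $T^C_\Omega(z)$, we would have $z+th'\in\Omega$ for some $h'\in C$ and $t\in(0,1)$. By convexity, $g(z+th')<g(z)$, which is impossible. So $C$ misses the convex cone $T^C_\Omega(z)$. By the Hahn--Banach theorem, some $x^*\in Z^*$ is positive on $C$ and nonpositive on this cone.
\end{proof}

Part (ii) is proved in Section~\ref{S3}. The next statement treats one instance of \eqref{empty}, with a general operator in place of $u\mapsto(u)_n$.

\begin{theorem}[Generalized separation]\label{core}
Let $A:X\to Z$ be a bounded linear operator between Banach spaces, $\Omega\subset Z$ be closed, $x'\in\Omega$, $\alpha,\rho>0$, $a\in\alpha\rho\B_Z$ and $\tau\in(0,1)$. Suppose that
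\begin{equation}\label{miss}
x'+a+Au\notin\Omega\quad\text{for all }u\in\rho\B_X.
\end{equation}
Then there exist $x_0\in\rho\B_X$, $x\in\Omega$ and $x^*\in N^C_\Omega(x)$ such that, with $c:=x'+a+Ax_0$,
\[
\|x-x'\|<(2\alpha+\|A\|)\rho,\quad\|x^*\|=1,\quad\|A^*x^*\|<\alpha,\quad\ang{x^*,c-x}>\tau\|c-x\|.
\]
If $Z$ is Asplund, the same is true with $N^F$ in place of $N^C$.
\end{theorem}

\begin{proof}
Increasing $\tau$, we may assume that $\|a\|<\gamma\rho$, where $\gamma:=\tau\alpha$. Fix $\sigma\in(\tau,1)$ and $\eta>0$ with $\sigma+\eta(2+\|A\|/\gamma)<1$. Apply the Ekeland principle to the function $(\omega,u)\mapsto\|x'+a+Au-\omega\|$ on $\Omega\times X$, with the metric $\eta\|\omega-\omega'\|+\gamma\|u-u'\|$ and the initial point $(x',0)$. We get $(z,x_0)\in\Omega\times X$ such that $c:=x'+a+Ax_0$ and $m:=\|c-z\|$ satisfy $m+\gamma\|x_0\|\le\|a\|$, and the convex Lipschitz function
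\[
g(w):=\inf_{u\in X}\big(\|c+Au-w\|+\gamma\|u\|\big)+\eta\|w-z\|\quad(w\in Z)
\]
attains its minimum $m$ over $\Omega$ at $z$. In particular, $\|x_0\|<\rho$, so $m>0$ by \eqref{miss}. Also, $\|z-x'\|\le m+\|a\|+\|Ax_0\|<(2\alpha+\|A\|)\rho$. Set
\[
D:=\{c+Au+v\mid u\in X,\ v\in Z,\ \|v\|+\gamma\|u\|\le\sigma m\}.
\]
For $w\in D$, we have $\|w-z\|\le(2+\|A\|/\gamma)m$ and $g(w)\le\sigma m+\eta\|w-z\|$. Hence, $\sup_Dg<m$.

Lemma~\ref{sep} gives a point $x\in\Omega$ and a normal $x^*$ at $x$ which is positive on $D-x$. We normalize it so that $\|x^*\|=1$. Since $\tau\|c-z\|<\sigma m$, we can take $x$ so close to $z$ that $\tau\|c-x\|<\sigma m$ and $\|x-x'\|<(2\alpha+\|A\|)\rho$. Minimizing $x^*$ over $D-x$, first with $u=0$ and then with $v=0$, we obtain
\[
\ang{x^*,c-x}\ge\sigma m>\tau\|c-x\|
\quad\text{and}\quad
\|A^*x^*\|\le\frac{\gamma}{\sigma m}\ang{x^*,c-x}<\frac\gamma\tau=\alpha.\qedhere
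\]
\end{proof}

In the rest of this section, $Z:=X^n$, $\Omega:=\widehat\Omega$ and $Au:=(u)_n$. Then $\|A\|\le\kappa_2$, $A^*\hat x^*=\sum_{i=1}^nx_i^*$, and \eqref{miss} is the same as \eqref{empty}.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $k$, $\rho$, $\hat x'$ and $\hat a$ from Definition~\ref{D} with $\eps/(1+2\alpha+\kappa_2)$ in place of $\eps$, and apply Theorem~\ref{core}.
\end{proof}

\begin{remark}
It was noticed in \cite[Remark~1.1]{CKT} that \eqref{PD} costs nothing if $\hat a$ and $\hat x'$ may be chosen freely. We do not use this freedom. As in the proof in \cite{CK}, these are the vectors from \eqref{empty}.
\end{remark}

Following \cite{CK}, call $\{\Omega_1,\ldots,\Omega_n\}$ \emph{extremal} at sequences $\{x_i^k\}\subset\Omega_i$ if $\max_{i,j}\|x_i^k-x_j^k\|\to0$ and, for some $\rho\in(0,+\infty]$ and every $\eps>0$, condition \eqref{empty} holds with $\hat x'=(x_1^k,\ldots,x_n^k)$ for some $k>\eps^{-1}$ and $\hat a\in\eps\B_{X^n}$.

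\begin{corollary}[Sequential extremal principle {\cite[Corollary~3.4]{CK}}]
Let $X$ be Banach, and let $\{\Omega_1,\ldots,\Omega_n\}$ be a collection of closed sets which is extremal at $\{x_i^k\}\subset\Omega_i$ $(i=1,\ldots,n)$. Then both assertions of Theorem~\ref{main} hold with $\eps$ in place of $\alpha$ and $(x_1^k,\ldots,x_n^k)$ in place of $(x^k)_n$.
\end{corollary}

\begin{proof}
Given $\eps>0$, decrease $\rho$ so that $(1+2\eps+\kappa_2)\rho<\eps$; in particular, $\rho<1$. Take $k$ and $\hat a$ from the definition with $\eps\rho$ in place of $\eps$, and apply Theorem~\ref{core} with $\alpha:=\eps$.
\end{proof}

Since nothing is lost in the constant, Theorem~\ref{main} has an exact converse. The argument for the converse is that of \cite[Theorem~3.6]{CK}.

\begin{corollary}[Sequential extended extremal principle]\label{ext}
Let $X$ be Asplund, $\Omega_1,\ldots,\Omega_n$ be closed, and $\alpha>0$. The following assertions are equivalent:
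\begin{enumerate}
\item $\{\Omega_1,\ldots,\Omega_n\}$ is approximately $\alpha$-stationary at $\{x^k\}$;
\item for any $\eps>0$, conditions \eqref{GS} hold for some $k>\eps^{-1}$, $\hat x\in\widehat\Omega\cap B_\eps((x^k)_n)$ and $\hat x^*\in N^F_{\widehat\Omega}(\hat x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives (i) $\Rightarrow$ (ii). Conversely, let $\eps$, $k$, $\hat x$ and $\hat x^*$ be as in (ii). Choose $v\in\alpha\B_{X^n}$ with $\lambda:=\ang{\hat x^*,v}-\|A^*\hat x^*\|>0$. If $u\in\rho\B_X$, then $h:=\rho v+Au$ satisfies $\ang{\hat x^*,h}\ge\lambda\rho$ and $\tn h<(\alpha+\kappa_2)\rho$. As $\hat x^*$ is a Fr\'echet normal, no such $h$ satisfies $\hat x+h\in\widehat\Omega$ when $\rho\in(0,\eps)$ is small enough. This is \eqref{empty} with $\hat x':=\hat x$ and $\hat a:=\rho v$.
\end{proof}

Approximate stationarity means approximate $\alpha$-stationarity for all $\alpha>0$. Thus, Theorem~\ref{main} and Corollary~\ref{ext} also contain \cite[Corollaries~3.3 and 3.7]{CK}.

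\section{Fr\'echet normals in Asplund spaces}\label{S3}

In this section, we prove Lemma~\ref{sep}\,(ii). The Asplund property is used only in the next statement.

\begin{lemma}[Almost supporting functional]\label{step}
Let $S$ be a nonempty bounded subset of an Asplund space $Z$, $\varphi:Z\to\R$ be Lipschitz, and $\theta>0$. There exist $x\in S$, $y\in\theta\B$, $r\in(0,\theta)$ and $\ell\in Z^*$ such that
\[
\varphi(\omega+y+h)\ge\varphi(x+y)+\ell(h)-\theta r\quad\text{for all }\omega\in S,\ h\in r\B.
\]
\end{lemma}

\begin{proof}
The function $F(y):=\inf_{\omega\in S}\varphi(\omega+y)$ is finite and Lipschitz. Set $U:=\theta\B$ and
\[
p(v):=\sup_{y'\in U}\ \limsup_{y\to y',\,t\downarrow0}\frac{F(y+tv)-F(y)}t\quad(v\in Z).
\]
The upper limit is sublinear in $v$ (split an increment along $v+v'$ into two), so $p$ is sublinear and Lipschitz. Integrating the derivative of $t\mapsto F(y+tv)$ over $[0,1]$ shows that
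\begin{equation}\label{mv}
F(y+v)-F(y)\le p(v)\quad\text{whenever }y,\,y+v\in U.
\end{equation}
Since $Z$ is Asplund, $p$ has a Fr\'echet derivative $\ell$ at some point $e$. Choose $s>0$ so that
\[
p(e-h)\le p(e)-\ell(h)+\theta s/3\quad\text{for all }h\in s\B.
\]
By the definition of $p(e)$, there are $y\in U$ and $t>0$ such that $r:=ts<\theta$, $y+te\in U$, $B_r(y)\subset U$ and $F(y+te)\ge F(y)+tp(e)-\theta r/3$. For $h\in r\B$, inequality \eqref{mv} now gives
\[
F(y+h)\ge F(y+te)-tp(e-h/t)\ge F(y)+\ell(h)-2\theta r/3.
\]
It remains to pick $x\in S$ with $\varphi(x+y)\le F(y)+\theta r/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sep}\,{\rm(ii)}]
Let $L$ be a Lipschitz constant of $g$, and $R:=1+\sup_{w\in D}\|w-z\|$. Fix $\eps>0$ with $2\eps<\min\{1,\delta\}$ and $(6L+4R)\eps<g(z)-\sup_Dg$, and set $\eps_j:=2^{-j}\eps$.

\emph{Construction.}
Starting with $z_0:=z$, $r_0:=1$ and $f_0:=g$, we define $z_j\in\Omega$, $r_j>0$ and $f_j\in Z^*$ $(j\ge1)$ so that, for all $j\ge0$,
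\begin{equation}\label{inv}
f_j(\omega)\ge f_j(z_j)-\eps_j^2r_j\quad\text{for all }\omega\in S_j:=\Omega\cap B_{r_j}(z_j).
\end{equation}
This is true for $j=0$. Given \eqref{inv}, apply Lemma~\ref{step} to $S_j$, $\varphi_j:=f_j+\eps_j\|\cdot-z_j\|$ and a small $\theta_j\in(0,\eps_{j+1}^2)$. We get $z_{j+1}\in S_j$, $y_j\in\theta_j\B$, $r_{j+1}\in(0,\theta_j)$ and $f_{j+1}\in Z^*$ such that
\begin{equation}\label{key}
\varphi_j(\omega+y_j+h)\ge\varphi_j(z_{j+1}+y_j)+f_{j+1}(h)-\theta_jr_{j+1}
\quad\text{for all }\omega\in S_j,\ h\in r_{j+1}\B.
\end{equation}
Take $\omega:=z_j$ and $h:=0$. If $L_j$ is a Lipschitz constant of $\varphi_j$, we obtain $\varphi_j(z_{j+1})\le\varphi_j(z_j)+2L_j\theta_j+\theta_j^2$. By \eqref{inv}, $\eps_j\|z_{j+1}-z_j\|\le\eps_j^2r_j+2L_j\theta_j+\theta_j^2$. So $\theta_j$ can be chosen in advance to ensure that
\begin{equation}\label{nest}
\|z_{j+1}-z_j\|+\theta_j\le2\eps_jr_j.
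\end{equation}
Then $S_{j+1}\subset B_{2\eps_jr_j}(z_j)$ and $S_{j+1}\subset S_j$. Taking $\omega\in S_{j+1}$ and $h:=z_{j+1}-\omega$ in \eqref{key} gives \eqref{inv} for $j+1$.

\emph{Convergence.}
For $j\ge1$, the function $f_j$ is linear. Taking in \eqref{key} first $\omega:=z_{j+1}$ and then $h:=0$, and using $\theta_j\le\eps_j$, we get
\begin{gather}
\|f_{j+1}-f_j\|\le2\eps_j,\notag\\
f_j(\omega-z_{j+1})\ge-2\eps_j\|\omega-z_{j+1}\|\quad\text{for all }\omega\in S_j\setminus S_{j+1},\label{ring}
\end{gather}
because $\|\omega-z_{j+1}\|\ge r_{j+1}$ for such $\omega$. Hence, $f_j\to f\in Z^*$ with $\|f-f_1\|\le2\eps$. By the nesting, $z_j\to x\in\Omega$ with $\|x-z_j\|\le2\eps_jr_j<r_j$ for all $j\ge0$. In particular, $\|x-z\|\le2\eps<\delta$. We show that $x^*:=-f$ has the required properties.

\emph{Normality.}
The sets $S_j$ are neighbourhoods of $x$ in $\Omega$ shrinking to $x$. So each $\omega\in S_1\setminus\{x\}$ lies in exactly one set $S_j\setminus S_{j+1}$, and $j\to+\infty$ as $\omega\to x$. For this $j$, we have $\|x-z_{j+1}\|\le\eps_jr_{j+1}\le\eps_j\|\omega-z_{j+1}\|$, and therefore $\|\omega-z_{j+1}\|\le2\|\omega-x\|$. By \eqref{ring},
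\[
\ang{x^*,\omega-x}\le\big(2\eps_j+\|f-f_j\|+\eps_j\|f\|\big)\|\omega-z_{j+1}\|=o(\|\omega-x\|).
\]
Thus, $x^*\in N^F_\Omega(x)$.

\emph{Positivity.}
Set $z':=z_1+y_0$. By \eqref{nest}, $\|z'-z\|\le2\eps$, and so $\|z'-x\|\le4\eps$. Inequality \eqref{key} with $j=0$ and $\omega:=z_1$ gives $f_1(h)\le g(z'+h)-g(z')+2\eps r_1$ for all $h\in r_1\B$. For $w\in D$, take $h:=(r_1/R)(w-x)$. Since $g$ is convex and $r_1<R$,
\[
f_1(w-x)\le g(z'+w-x)-g(z')+2R\eps\le g(w)-g(z)+(6L+2R)\eps.
\]
As $\|f-f_1\|\le2\eps$, we conclude that $\ang{x^*,w-x}\ge g(z)-g(w)-(6L+4R)\eps>0$.
\end{proof}

\begin{remark}\label{short}
If the fuzzy sum rule \cite{Fab89} is taken for granted, as it is in \cite{CKsep}, this whole section can be replaced by the following lines. Applied to $g$ and the indicator function of $\Omega$, the rule says that, for any $\eps>0$, there are $x\in\Omega\cap B_\eps(z)$, $z'\in B_\eps(z)$, $x^*\in N^F_\Omega(x)$ and a subgradient $z^*\in\partial g(z')$ with $\|x^*+z^*\|<\eps$. For small $\eps$ and all $w\in D$, the subgradient inequality gives $\ang{x^*,w-x}\ge g(z)-g(w)-(3L+R)\eps>0$.
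\end{remark}

\section{Conclusions}\label{S4}

The generalized separation theorem of \cite{CK} follows from one application of the Ekeland principle and Lemma~\ref{sep}. The proof covers Clarke and Fr\'echet normals, all product norms satisfying \eqref{C}, and the primal-dual condition \eqref{PD}. It keeps the constant $\alpha$, which gives the exact characterization in Corollary~\ref{ext}.

With the tools admitted in \cite{CK,CKsep}, the argument takes about a page (Remark~\ref{short}). One more page removes the fuzzy sum rule, and with it separable reduction and smooth variational principles. Constant sequences give the conventional extremal principle, so the same proof applies to that result.

\begin{thebibliography}{99}
\small
\bibitem{Cla83} Clarke FH. Optimization and nonsmooth analysis. New York: Wiley; 1983.
\bibitem{ClaLed94} Clarke FH, Ledyaev YuS. Mean value inequalities in Hilbert space. Trans Amer Math Soc. 1994;344:307--324.
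\bibitem{CKsep} Cuong ND, Kruger AY. Generalized separation of collections of sets. arXiv:2412.05336.
\bibitem{CK} Cuong ND, Kruger AY. Sequential extremal principle and necessary conditions for minimizing sequences. arXiv:2502.19884.
\bibitem{CKT} Cuong ND, Kruger AY, Thao NH. Sequential extremal principle: refinements and applications. arXiv:2609.11232.
\bibitem{CutFab16} C\'uth M, Fabian M. Asplund spaces characterized by rich families and separable reduction of Fr\'echet subdifferentiability. J Funct Anal. 2016;270:1361--1378.
\bibitem{Eke74} Ekeland I. On the variational principle. J Math Anal Appl. 1974;47:324--353.
\bibitem{Fab89} Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ Carolin Math Phys. 1989;30(2):51--56.
\bibitem{FLW06} Fabian M, Loewen PD, Wang X. $\eps$-Fr\'echet differentiability of Lipschitz functions and applications. J Convex Anal. 2006;13:695--709.
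\bibitem{Fit84} Fitzpatrick S. Differentiation of real-valued functions and continuity of metric projections. Proc Amer Math Soc. 1984;91:544--548.
\bibitem{Iof00} Ioffe AD. Metric regularity and subdifferential calculus. Russian Math Surveys. 2000;55:501--558.
\bibitem{Kru03} Kruger AY. On Fr\'echet subdifferentials. J Math Sci. 2003;116:3325--3358.
\bibitem{KruMor80} Kruger AY, Mordukhovich BS. Extremal points and the Euler equation in nonsmooth optimization problems. Dokl Akad Nauk BSSR. 1980;24:684--687.
\bibitem{LinPre00} Lindenstrauss J, Preiss D. A new proof of Fr\'echet differentiability of Lipschitz functions. J Eur Math Soc. 2000;2:199--216.
\bibitem{Mor06} Mordukhovich BS. Variational analysis and generalized differentiation. I: Basic theory. Berlin: Springer; 2006.
\bibitem{MorSha96} Mordukhovich BS, Shao Y. Extremal characterizations of Asplund spaces. Proc Amer Math Soc. 1996;124:197--205.
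\bibitem{Phe93} Phelps RR. Convex functions, monotone operators and differentiability. 2nd ed. Berlin: Springer; 1993.
\bibitem{ZheNg11} Zheng XY, Ng KF. A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J Optim. 2011;21:886--911.
\end{thebibliography}

\end{document}
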